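# The price of safe weights in elliptical envelope regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Envelope estimators for elliptical regression are computed by reweighting. Likelihood weights are efficient when the working error distribution is correct, but they can be inconsistent under another elliptical distribution. We call a weight function safe if the true coefficients locally minimize the population criterion under every elliptical distribution. We determine how much asymptotic efficiency safe weights must give up at scale mixtures of normals, under a moment condition on the mixing law. With $r$ responses, the worst-case loss of the best safe weights is total for $r\le2$. For $r\ge3$ it has exact order $r^{-4}e^{-\kappa r}$, where $\kappa\approx0.257$ is explicit. A mixture of two normals gives the lower bound, and a simple modification of the likelihood weights attains this order. In comparison, the approximate weights of Forzani and Su lose $2/r$ in the worst case, which is optimal among weights that ignore the working distribution. Convex losses have worst-case efficiency zero in every dimension. The results cover the standard, reduced rank, envelope and reduced rank envelope models with correctly specified dimensions.

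Keywords: asymptotic efficiency; envelopes; normal scale mixtures; redescending weights; reduced rank regression

## 1 Introduction

Consider the regression of a response $Y\in\mathbb R^r$ on a predictor $X\in\mathbb R^p$,

$$Y=\alpha+\beta X+\epsilon,\tag{1}$$

where $\epsilon$ given $X$ is elliptical with scale matrix $\Sigma$. Reduced rank regression, the envelope model [3] and the reduced rank envelope model [2] restrict $(\beta,\Sigma)$ in order to estimate $\beta$ more precisely. Forzani and Su [5] extended these methods to elliptical errors by refitting the normal theory estimator with weights that depend on the Mahalanobis distances. Their *exact weights* come from a density generator $g$ and give the maximum likelihood estimator (MLE). Their *approximate weights*, intended for unknown $g$, are the reciprocal squared distances.

Each choice has a cost. The approximate weights lose efficiency. The exact weights can lose consistency if $g$ is wrong, even though the errors remain elliptical. We show in Section 6 that this affects the normal mixture weights used in [5].

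Inconsistency of nonconvex M-estimators under symmetric errors was found by Freedman and Diaconis [6] and studied further in [11]. Consistency results for multivariate redescending estimators usually assume a form of unimodality ([9], [10], [13]). Kent and Tyler [8] instead restrict the weights, in the location and scatter problem. The closest work to ours is that of Feng, Kao, Xu and Samworth [4]. For a scalar response, they find the most efficient convex loss by projecting the score onto a cone of monotone functions. We adopt their view of the efficiency loss as a distance to a cone. With several responses, however, consistency requires much less than convexity, and this changes the answer.

Our goal is to find how far the two estimators of [5] can be improved while keeping protection against a wrong generator. We measure efficiency at scale mixtures of normals, a class that contains every error distribution simulated in [5]. The table gives the smallest possible worst-case loss of efficiency relative to the MLE.

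| Weights allowed | $r\le2$ | $r\ge3$ |
|---|---|---|
| From a convex loss, matched to $g$ | $1$ | $1$ |
| Safe, the same for all $g$ | $1$ | $2/r$ |
| Safe, matched to $g$ | $1$ | of exact order $r^{-4}e^{-\kappa r}$ |

The last entry is the main result. As in [4], the lower bounds concern a class of M-estimators. They do not apply to one-step corrections of a consistent pilot, such as the adaptive estimators of [1]. All asymptotic variances are for $n\to\infty$ with $r$ fixed.

Section 2 describes the models, and Section 3 defines the estimators and safe weights. Section 4 derives asymptotic variances. Section 5 states the main results, and Section 6 gives examples. The longer proofs are collected under Technical details.

## 2 Models

We observe $n$ independent copies of $(X,Y)$ from (1). The predictor is bounded, with mean zero and covariance matrix $\Sigma_X>0$. Given $X$, the error has density $|\Sigma|^{-1/2}g_{Y|X}(\epsilon^T\Sigma^{-1}\epsilon)$. As in [5], the generator may depend on $X$. Put

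$$a=r/2,\qquad T=\tfrac12\epsilon^T\Sigma^{-1}\epsilon,\qquad s_0=|\Sigma|^{1/r}.$$

The parameter is $\theta=(\alpha,\beta,V)$, where $V=\Sigma/s_0$ has determinant one. Its true value is $\theta_0$.

The reduced rank envelope model requires that $\operatorname{rank}(\beta)\le d$ and that some $u$-dimensional reducing subspace of $V$ contain $\operatorname{span}(\beta)$. It becomes reduced rank regression if $u=r$, the envelope model if $d=\min(u,p)$, and the standard model if both hold. We assume that the true rank is $d\ge1$. If $u<r$, we also assume that the smallest reducing subspace containing $\operatorname{span}(\beta)$ has dimension $u$.

The model is then a smooth manifold near $\theta_0$. This is standard for $u=r$. For $u<r$, the matrix $(\beta,V\beta,\dots,V^{r-1}\beta)$ has rank $u$ at $\theta_0$, so at nearby points of the model the subspace is spanned by $u$ fixed columns of this matrix. The parametrization by the subspace and by the coordinates of $\beta$ and $V$ therefore has a smooth inverse.

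Efficiency is evaluated when $\epsilon$ is independent of $X$ and

$$\epsilon\mid\tau\sim N(0,\Sigma/\tau),\qquad \tau>0,\qquad E\tau^{a+1}<\infty.\tag{2}$$

Since $\Sigma$ can absorb a constant factor in $\tau$, we normalize by $E\{T/(1+T)\}=1/2$. Let $\mathcal G_r$ be the resulting class of generators. Up to scale, it contains all $t$-distributions and all finite normal scale mixtures.

With $f(t)=E(\tau^ae^{-\tau t})$, the density of $T$ is $t^{a-1}f(t)/\Gamma(a)$, and the exact weights of [5] are

$$W_g(t)=-f'(t)/f(t)=E(\tau\mid T=t).$$

This function is bounded, and $W_g'(t)=-\operatorname{var}(\tau\mid T=t)\le0$.

## 3 Estimation

### 3.1 Weighted estimators

A *weight function* is a continuous $W:(0,\infty)\to[0,\infty)$ that is not identically zero. Let $\rho'=W$ and

$$t_i(\theta)=\tfrac12(Y_i-\alpha-\beta X_i)^TV^{-1}(Y_i-\alpha-\beta X_i).$$

Given a scale estimate $\hat s$, define

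$$\hat\theta_W=\arg\min_{\theta\in\Theta}\ \sum_{i=1}^n\rho\{t_i(\theta)/\hat s\}.\tag{3}$$

Here $\Theta$ is a compact subset of the model containing a relative neighborhood of $\theta_0$. One way to obtain $\hat s$ is to compute a pilot $\tilde\theta$ from (3) with scale $1$, and then solve

$$\frac1n\sum_{i=1}^n\frac{t_i(\tilde\theta)}{\hat s+t_i(\tilde\theta)}=\frac12.\tag{4}$$

The first order conditions for (3) are the reweighting equations of [5], with the overall scale estimated separately. The approximate weights correspond to $W(t)=1/t$.

### 3.2 Safe weights

We call $W$ *safe* if $\delta\mapsto E\rho(\|U-\delta\|^2/2)$ has a local minimum at $0$ whenever $U$ has a smooth spherical density with compact support in $\mathbb R^r\setminus\{0\}$.

**Proposition 1**

*(a) $W$ is safe if and only if $t^aW(t)$ is nondecreasing.*

*(b) If $W$ is not safe, there is an elliptical regression with a two-valued predictor, $\Sigma=I$ and $E\{T/(1+T)\}=1/2$ in which $\theta_0$ is not a local minimizer of $E\rho\{t_1(\theta)\}$ in any of the four models.*

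The condition in (a) says that $\rho(\|x\|^2/2)$ is subharmonic away from the origin. Convexity requires that $t^{1/2}W(t)$ be nondecreasing, so the two conditions agree only for $r=1$. Part (b) shows that estimating the scale does not remove the need for safety when the generator may depend on $X$.

### 3.3 Modified exact weights

The smallest safe weight function above $W_g$ is

$$W_g^+(t)=t^{-a}\max_{0<x\le t}x^aW_g(x)=\max_{0<\lambda\le1}\lambda^aW_g(\lambda t).\tag{5}$$

It is bounded and nonincreasing, and it equals $W_g$ when $W_g$ is safe.

We call $W$ *regular* if it is bounded and nonincreasing and $t^aW(t)$ is strictly increasing. For $r\ge2$ and $\delta>0$, both $W_g^+(t)+\delta/(1+t)$ and $1/(t+\delta)$ are regular.

## 4 Asymptotics

For $g\in\mathcal G_r$ and $j=1,2$, let

$$\langle W,\tilde W\rangle_j=E\{T^jW(T)\tilde W(T)\},\qquad \Delta_j(W)=\frac{\|W-W_g\|_j^2}{\|W_g\|_j^2}.$$

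The constants in Proposition 1 of [5] are $N_X=\|W_g\|_1^2/(2r)$ and $M=\|W_g\|_2^2/\{r(r+2)\}$. Both are finite by Jensen's inequality.

Let $z$ be the coordinate vector of a tangent direction $(\dot\alpha,\dot\beta,\dot V)$ at $\theta_0$. Put $U=\Sigma^{-1/2}\epsilon$ and $S=V^{-1/2}\dot VV^{-1/2}$, so that $\operatorname{tr}S=0$. The estimating function in this direction is

$$z^T\psi_W=W(T)\{U^T\Sigma^{-1/2}(\dot\alpha+\dot\beta X)+\tfrac12U^TSU\}.$$

Averaging over the direction of $U$ gives $E(\psi_W\mid X,T)=0$ and

$$K(W,\tilde W):=E(\psi_W\psi_{\tilde W}^T)=\langle W,\tilde W\rangle_1Q_1+\langle W,\tilde W\rangle_2Q_2,$$

where $z^TQ_1z=E\|\Sigma^{-1/2}(\dot\alpha+\dot\beta X)\|^2/a$ and $z^TQ_2z=2\operatorname{tr}(S^2)/\{r(r+2)\}$. Writing $\operatorname{vec}(\dot\beta)=\Pi z$, define

$$\operatorname{avar}(W)=\Pi K(W,W_g)^{-1}K(W,W)K(W,W_g)^{-1}\Pi^T.\tag{6}$$

The score for the scale is a function of $T$, so it is orthogonal to $\psi_{W_g}$. Hence $\operatorname{avar}(W_g)$ is the information bound for $\beta$ evaluated in [5].

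**Proposition 2** *Let $r\ge2$, let $W$ be regular, and let $\hat s$ be given by (4).*

*(a) For every family of generators $g_{Y|X}$ with $E\{(1+T)W(T)\}<\infty$, the estimator $\hat\theta_W$ is consistent.*

*(b) If the errors are independent of $X$ with generator $g\in\mathcal G_r$, and $\|W\|_2<\infty$, then $\sqrt n\operatorname{vec}(\hat\beta_W-\beta)\to N\{0,\operatorname{avar}(W)\}$ in distribution.*

We define $\operatorname{eff}(W,g)$ as the largest $e$ such that $e\operatorname{avar}(W)\le\operatorname{avar}(W_g)$. This is the efficiency for the least favorable linear function of $\beta$. For weights that are not regular, including $1/t$, we take (6) as the definition of the variance. We set $\operatorname{eff}(W,g)=0$ if either norm of $W$ is infinite.

**Lemma 1** *If both norms of $W$ are finite, then in each of the four models*

$$1-\max_j\Delta_j(W)\ \le\ \operatorname{eff}(W,g)\ \le\ \frac{\langle W,W_g\rangle_1^2}{\|W\|_1^2\|W_g\|_1^2}=1-\min_{\lambda>0}\Delta_1(\lambda W).$$

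*Proof.* Put $A=K(W,W_g)$ and $B=K(W,W)$. Since $(A-B)B^{-1}(A-B)\ge0$,

$$AB^{-1}A\ge2A-B=\sum_j\{1-\Delta_j(W)\}\|W_g\|_j^2Q_j.$$

This gives the first inequality.

The direction $z_0$ corresponding to $(0,\beta,0)$ is tangent to every model, and $Q_2z_0=0$. The functional $z_0^TQ_1z=\operatorname{tr}(\beta^T\Sigma^{-1}\dot\beta\Sigma_X)/a$ depends only on $\dot\beta$. Because $A^{-1}Q_1z_0=z_0/\langle W,W_g\rangle_1$, its variance under (6) is $z_0^TQ_1z_0\|W\|_1^2/\langle W,W_g\rangle_1^2$. Comparison with $W=W_g$ gives the second inequality. ∎

## 5 Limits on efficiency

Let $\zeta\approx0.5436$ be the positive root of $\log(1+1/\zeta)=\zeta+1/2$. Put

$$v_1=\zeta^2,\qquad v_2=(1+\zeta)^2,\qquad q(v)=(v-v_1)(v-v_2),\qquad J(v)=v-1-\log v.$$

The equation for $\zeta$ says that $J(v_1)=J(v_2)$. Define

$$\kappa=J(v_1)/2\approx0.257.$$

We write $q_+=\max(q,0)$. The following results hold in each of the four models, at every parameter value allowed in Section 2.

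**Theorem 1** *There are absolute constants $c_1,c_2>0$ with the following properties.*

*(a) For every $r\ge3$ there is a mixture $g\in\mathcal G_r$ of two normals such that every safe $W$ satisfies*

$$1-\operatorname{eff}(W,g)\ge c_1r^{-4}e^{-\kappa r}.$$

*(b) For every $r\ge5$ and every $g\in\mathcal G_r$,*

$$1-\operatorname{eff}(W_g^+,g)\le\max_j\Delta_j(W_g^+)\le c_2r^{-4}e^{-\kappa r}.$$

*In addition, for $j=1,2$,*

$$\Delta_j(W_g^+)\le\frac{4r^4}{(r-2j)^2(r+2j-4)^2}\,E\big\{q_+(\chi^2_{r+2j-4}/r)^2\big\}.\tag{7}$$

The next theorem shows that this small loss requires both a weight function matched to $g$ and a nonconvex loss.

**Theorem 2**

*(a) Let $r\ge3$. The weights $1/t$ have efficiency at least $1-2/r$ at every $g\in\mathcal G_r$, with equality at the normal. Every weight function $W$, safe or not, has $\inf_g\operatorname{eff}(W,g)\le1-2/r$.*

*(b) For every $r$, $\inf_g\sup_W\operatorname{eff}(W,g)=0$ when $W$ ranges over the weights of convex losses. For $r\le2$, the same holds when $W$ ranges over all safe weights.*

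Reciprocal sums of squares were used as weights by Neyman and Scott [12] in the common mean problem, where the factor $1-2/r$ also arises. Part (a) is a regression counterpart of Tyler's minimax property for scatter [14].

**Corollary 1** *Let $e_r=\inf_{g\in\mathcal G_r}\sup_{W\ \mathrm{safe}}\operatorname{eff}(W,g)$. Then $e_1=e_2=0$. For $r\ge3$ and an absolute constant $c_3$,*

$$c_1r^{-4}e^{-\kappa r}\le1-e_r\le\min\{2/r,\ c_3r^{-4}e^{-\kappa r}\}.$$

*The same bounds hold if the supremum is restricted to regular weights.*

The last assertion follows by letting $\delta\to0$ in $W_g^+(t)+\delta/(1+t)$ and $(a-1)/(t+\delta)$. These converge in both norms, and our efficiency guarantees are proved by bounding $\Delta_1$ and $\Delta_2$. The optimal order is therefore attained by estimators covered by Proposition 2.

## 6 Examples

Let $v=\tau T/a$. Differentiating $t^aW_g(t)$ shows that the exact weights are safe if and only if

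$$\operatorname{var}(v\mid T=t)\le E(v\mid T=t)\quad\text{for all }t>0.\tag{8}$$

### 6.1 The multivariate $t$-distribution

With $\nu$ degrees of freedom, $W_g(t)=(\nu+r)/(\nu+2t)$ up to scale. These weights are regular for all $\nu>0$ and $r\ge2$, so safety costs nothing.

### 6.2 Normal mixtures

Section 7.2 of [5] uses $r=10$ and an equal mixture of $N(0,2\Sigma)$ and $N(0,0.1\Sigma)$. At the distance where both components have conditional probability $1/2$, the values of $v$ are $(\log20)/19$ and $20(\log20)/19$. Their variance is about $2.24$ and their mean is about $1.66$. Thus (8) fails, and Proposition 1(b) applies to these weights.

The mixture in Theorem 1(a) is of the same kind. Its variance ratio tends to $v_2/v_1\approx8.06$ as $r\to\infty$.

### 6.3 Twenty responses

Section 7.1 of [5] uses $r=20$. Bounding the logarithm of the density of $\chi^2_{r+2j-4}/r$ by its tangents at $v_1$ and $v_2$ shows that both bounds in (7) are below $0.002$. So $W_g^+$ has efficiency above $99.8\%$ at every $g\in\mathcal G_{20}$. The worst-case efficiency of the approximate weights is $90\%$.

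## Technical details

### A.1 Proof of Proposition 1

Let $U$ have density $h(\|x\|^2/2)$, with $h$ smooth and compactly supported in $(0,\infty)$. The function $\Phi(\delta)=E\rho(\|U-\delta\|^2/2)$ is radial and smooth near $0$, so its Hessian at $0$ is a multiple of $I$. Integration by parts and polar coordinates show that its Laplacian at $0$ is a positive multiple of

$$-\int_0^\infty t^aW(t)h'(t)\,dt.$$

This is nonnegative for all such $h\ge0$ exactly when $t^aW(t)$ is nondecreasing.

If monotonicity fails, some $h$ makes $0$ a strict local maximum. If it holds, $\rho(\|x\|^2/2)$ is subharmonic off the origin. Then $\Phi$ is radial and subharmonic near $0$, and the mean value inequality gives $\Phi(\delta)\ge\Phi(0)$. This proves (a).

For (b), let $X$ take two values with probabilities $1/4$ and $3/4$, and take $\beta\ne0$. At the first value use an error $U$ for which $0$ is a strict local maximum. At the second use a multiple of $U$, chosen by continuity so that $E\{T/(1+T)\}=1/2$. Replace $\beta$ by $(1+\lambda)\beta$, and adjust $\alpha$ to keep the fit at the second value unchanged. This path stays in all four models and lowers the criterion for small $\lambda\ne0$. ∎

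### A.2 Proof of Proposition 2

Regularity implies that $W>0$ and that $\log W$ is $a$-Lipschitz in $\log t$. For $(\theta,s)$ in a compact set, $1+t_1(\theta)/s$ is within constant factors of $1+T$. Hence the gradient of $\rho\{t_1(\theta)/s\}$ and its Lipschitz constant are both bounded by a multiple of $(1+T)W(T)$. In particular, the differences

$$\rho\{t_1(\theta)/s\}-\rho\{t_1(\theta_0)/s\}$$

obey a uniform law of large numbers.

**Part (a).** We show that these differences have positive expectation for $\theta\ne\theta_0$ and every $s>0$. It suffices to treat the standard model. Transform the responses so that the true shape is $I$, and absorb $s$ into $W$. Condition on $X$ and on $\|\epsilon\|=R$, so that $\epsilon$ is uniform on a sphere. Put

$$\Phi(\delta,V)=E\rho\{(\epsilon-\delta)^TV^{-1}(\epsilon-\delta)/2\},\qquad w(x)=W(x^TV^{-1}x/2).$$

We claim that for $\delta\ne0$,

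$$\delta^TV\nabla_\delta\Phi=-E\{w(\epsilon-\delta)\,\delta^T(\epsilon-\delta)\}>0.\tag{9}$$

If $\|\delta\|\ge R$, then $\delta^T(\epsilon-\delta)<0$ almost surely. Otherwise we pair opposite rays, as in Newton's proof of the shell theorem (see [7]). Write $\epsilon=\delta+\ell(\omega)\omega$ with $\|\omega\|=1$. Then

$$\ell(\omega)=B(\omega)-\delta^T\omega,\qquad B(\omega)=\{R^2-\|\delta\|^2+(\delta^T\omega)^2\}^{1/2}.$$

The surface element is $R\ell^{r-1}B^{-1}d\omega$. The expectation in (9) is therefore a positive multiple of

$$\int\ell(\omega)^r\,w\{\ell(\omega)\omega\}\,\frac{\delta^T\omega}{B(\omega)}\,d\omega.$$

The functions $B$ and $w$ are even, and $\ell^rw(\ell\omega)$ is strictly increasing in $\ell$. Also $\ell(\omega)<\ell(-\omega)$ when $\delta^T\omega>0$. Pairing $\omega$ with $-\omega$ shows that the integral is negative, which proves (9). Following the path $e^{-\lambda V}\delta$, $\lambda\ge0$, now gives $\Phi(\delta,V)>\Phi(0,V)$.

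Next, $\rho$ is a strictly convex function of $t^{-a}$, since its derivative with respect to $t^{-a}$ is $-t^{a+1}W(t)/a$. The volume formula for an ellipsoid gives $E(\epsilon^TV^{-1}\epsilon)^{-a}=R^{-r}$ when $|V|=1$. By Jensen's inequality, $\Phi(0,V)>\Phi(0,I)$ for $V\ne I$.

Since $\Sigma_X>0$, it follows that $\theta_0$ is the unique population minimizer for every $s$. The pilot is therefore consistent, and the solution of (4) converges to a positive constant. The uniform law of large numbers then gives consistency of $\hat\theta_W$.

**Part (b).** Suppose first that $\hat s=s_0+O_p(n^{-1/2})$. Use local coordinates $z$ centered at $\theta_0$, and let $\psi_{z,s}=-\nabla_z\rho\{t_1(\theta(z))/s\}$. This class has a square integrable Lipschitz constant. Example 19.7 and Lemma 19.24 of [15] give, with probability tending to one,

$$0=n^{-1/2}\sum_i\psi_W(X_i,Y_i)+\sqrt n\,E\psi_{z,s}\big|_{(\hat z,\hat s)}+o_p(1).\tag{10}$$

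The function $W$ is differentiable almost everywhere, and $T$ has a density. By dominated convergence, $E\psi_{z,s}$ is differentiable at $(0,s_0)$. Its derivative in $s$ vanishes because $E\psi_{0,s}=0$ for all $s$.

Let $p_z$ be the model density with scale $s_0$. It is differentiable in quadratic mean with score $\psi_{W_g}$, by Lemma 7.6 of [15]. Since $\int\psi_{z,s_0}p_z=0$,

$$E\psi_{z,s_0}=-\int\psi_{z,s_0}(\sqrt{p_z}+\sqrt{p_0})(\sqrt{p_z}-\sqrt{p_0})=-K(W,W_g)z+o(\|z\|).$$

Here $\psi_{z,s_0}\sqrt{p_z}$ and $\psi_{z,s_0}\sqrt{p_0}$ converge in $L^2$, because they converge pointwise and their norms converge. Substitution in (10) gives the stated limit.

Finally, the pilot is the estimator with weight function $W(s_0\,\cdot)$ and scale exactly $s_0$. It is therefore $\sqrt n$-consistent. The summands in (4) are smooth, uniformly Lipschitz in $\theta$, and have negative derivative in $s$. Hence $\hat s=s_0+O_p(n^{-1/2})$. ∎

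### A.3 A change of variables

Assume $r\ge3$. In A.3–A.5, $c$ and $C$ denote positive absolute constants that may change from line to line. Rescaling $\tau$ and the argument of $W$ together affects neither safety nor efficiency. The normalization of $\mathcal G_r$ can thus be ignored, except in Theorem 2(a).

Fix $j\in\{1,2\}$ and put $b=a+j-2$. Let $E_j$ denote expectation after reweighting the law of $(\tau,T)$ by $T^{j-2}/E(T^{j-2})$. This is possible because $E(T^{-1})=E\tau/(a-1)<\infty$. The reweighting preserves the law of $\tau$ given $T$. Under $E_j$, the variable $av=\tau T$ is gamma with shape $b$ and is independent of $\tau$.

We work with $y=a\log t$ and define

$$\mu(y)=E(v\mid T=t),\qquad\sigma^2(y)=\operatorname{var}(v\mid T=t),\qquad\mu_W(y)=tW(t)/a.$$

Then $\mu=\mu_{W_g}$, and

$$\Delta_j(W)=\frac{E_j(\mu_W-\mu)^2}{E_j\mu^2},\qquad E_j\mu=\frac ba,\qquad\frac{b^2}{a^2}\le E_j\mu^2\le\frac{b(b+1)}{a^2}.\tag{11}$$

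Put $\eta=1-1/a$ and $k=\sigma^2-\mu$. By Proposition 1, $W$ is safe exactly when $e^{\eta y}\mu_W(y)$ is nondecreasing. Since $\mu'=\mu/a-\sigma^2$, the functions $H=e^{\eta y}\mu$ and $L=\log\mu-y/a$ satisfy

$$H'=-e^{\eta y}k,\qquad\log H=y+L,\qquad L'\le0.\tag{12}$$

Let $\gamma=\zeta(1+\zeta)\approx0.839$. Then $q(v)=(v-\gamma)^2-v$. With $\bar q(y)=E\{q_+(v)\mid T=t\}$, we obtain

$$k=E\{q(v)\mid T=t\}-(\mu-\gamma)^2\le\bar q-(\mu-\gamma)^2.\tag{13}$$

Thus safety can fail only through values of $v$ outside $[v_1,v_2]$. The probability of these values does not depend on the mixing law.

Under $E_j$, the density of $a\log T$ is $F(y)=E_j\varphi(\tau e^{y/a}/a)$, where

$$\varphi(v)=\frac{(av)^be^{-av}}{a\Gamma(b)}\asymp a^{-1/2}v^{b-a}e^{-aJ(v)}.\tag{14}$$

By Stirling's formula, the implied constants are absolute. Since $F$ is proportional to $t^bf(t)$,

$$F'/F=b/a-\mu.\tag{15}$$

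### A.4 Proof of Theorem 1(a)

Take $j=1$ and put $v_3=(1+\zeta+1/a)^2$. Let $\tau$ take the values $av_1$ and $av_3$, with probabilities chosen so that $\mu(0)=\sqrt{v_1v_3}$.

Write $m(y)=e^{-y/a}\mu(y)\in(v_1,v_3)$. Then $\sigma^2=e^{2y/a}(v_3-m)(m-v_1)$, and $|m'|=e^{-y/a}\sigma^2\le C$ on $[0,1]$. On that interval,

$$
\begin{aligned}
e^{-y/a}k&\ge(v_3-m)(m-v_1)-m\\
&=m\{(\sqrt{v_3}-\sqrt{v_1})^2-1\}-\{m-m(0)\}^2\ \ge\ 2v_1/a-Cy^2.
\end{aligned}
$$

By (12), $H'\le-v_1/a$ on $[0,\ell]$, where $\ell=ca^{-1/2}\le1$.

Let $W$ be safe and put $Z=e^{\eta y}\mu_W-H$. Then $|Z(y)-Z(z)|\ge v_1|y-z|/a$ on $[0,\ell]$. Therefore

$$\int_0^\ell Z^2\ge\frac1{2\ell}\int_0^\ell\!\!\int_0^\ell\{Z(y)-Z(z)\}^2\,dy\,dz\ge\frac{v_1^2\ell^3}{12a^2}\ge ca^{-7/2}.$$

The number $F(0)$ is a convex combination of $\varphi(v_1)$ and $\varphi(v_3)$. We have $aJ(v_1)=\kappa r$ and $aJ(v_3)\le\kappa r+C$. Since $\mu\le C$ on $[0,1]$, equations (14) and (15) give $F\ge ca^{-1/2}e^{-\kappa r}$ there. As $E_1\mu^2\le1$,

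$$\Delta_1(W)\ge\int_0^\ell Fe^{-2\eta y}Z^2\,dy\ge ca^{-4}e^{-\kappa r}.$$

Positive multiples of $W$ are also safe, so Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 1(b)

Let

$$D(y)=\mu_{W_g^+}(y)-\mu(y)=e^{-\eta y}\Big\{\max_{z\le y}H(z)-H(y)\Big\}.$$

We call the components $(x,x')$ of $\{D>0\}$ *pools*. Since $H>0$ and $H(-\infty)=0$, each pool has a finite left endpoint $x$, which is a local maximum of $H$. Hence $k(x)=0$. By (12) and (13),

$$|\mu(x)-\gamma|\le\bar q(x)^{1/2},\qquad D(y)=\int_x^ye^{-\eta(y-z)}k(z)\,dz\quad(x<y<x').\tag{16}$$

**Step 1: the explicit bound.** By (15), $F(y)\le F(z)e^{b(y-z)/a}$ for $z\le y$. Also $\eta-b/(2a)=(a-j)/(2a)$, which is positive for $r\ge5$. Thus (13) and (16) give

$$\sqrt{F(y)}\,D(y)\le\int_{-\infty}^ye^{-(a-j)(y-z)/(2a)}\sqrt{F(z)}\,\bar q(z)\,dz.$$

Young's convolution inequality and Jensen's inequality yield

$$E_jD^2\le\frac{4a^2}{(a-j)^2}E_j\{q_+(v)^2\}.$$

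Together with (11), this proves (7). It also proves the rest of (b) for $a<80$, by the choice of $c_2$. Assume from now on that $a\ge80$.

**Step 2: pools starting in a unit interval.** For an integer $i$, let $S_i$ be the integral of $FD^2$ over all pools with left endpoint in $[i,i+1)$. We claim that

$$S_i\le C\sup_{i\le z\le i+3}F(z)\{\bar q(z)^{7/2}+\bar q(z)^3/a\}.\tag{17}$$

Suppose that there is such a pool, and let $x_*$ be the infimum of their left endpoints. By continuity, the first inequality in (16) holds at $x_*$. Each of these endpoints satisfies $H(x)\le eH(x_*)$, by (12). On these pools, therefore,

$$D(y)\le e\,\mu(x_*)e^{-\eta(y-x_*)},\qquad F(y)\le F(x_*)e^{y-x_*}.$$

Integrating over $y\ge x_*$ gives

$$S_i\le CF(x_*)\mu(x_*)^2\le CF(x_*)\{1+\bar q(x_*)\}.\tag{18}$$

This proves (17) if $\bar q(x_*)>10^{-3}$.

Otherwise $\mu(x_*)\le C$. Since $L$ is nonincreasing, $\mu\le C$ on $[x_*,x_*+2]$. By (15), $F$ varies by at most a constant factor on this interval. Let $\delta$ be the maximum of $\bar q$ there, attained at $z_*$. If $\delta>10^{-3}$, then (18) again gives (17).

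It remains to treat $\delta\le10^{-3}$. Take one of the pools, and a point $y=x+w$ in it with $w\le1$. Since $H(y)\le H(x)$,

$$\mu(y)\le(\gamma+\sqrt\delta)e^{-\eta w}\le\gamma-\gamma w/4+\sqrt\delta.$$

By (13), $k(y)\le2\delta-\gamma^2w^2/32$. Then (16) gives

$$0<D(y)\le2\delta w-\frac{\gamma^2w^3}{96e}.$$

It follows that $w\le28\sqrt\delta<1$. So the whole pool has length at most $28\sqrt\delta$, and $D\le56\delta^{3/2}$ on it.

We next bound the total length of these pools. Since $H(x')=H(x)$, equation (12) gives $x'-x=L(x)-L(x')$. Take finitely many of them, with first left endpoint $x$ and last left endpoint $\tilde x$. As $L$ is nonincreasing, their total length is at most

$$L(x)-L(\tilde x)+28\sqrt\delta\le\log\frac{\gamma+\sqrt\delta}{\gamma-\sqrt\delta}+\frac1a+28\sqrt\delta\le C\Big(\sqrt\delta+\frac1a\Big).$$

The same bound then holds for all of them together. Hence $S_i\le CF(z_*)\delta^3(\sqrt\delta+1/a)$, which proves (17).

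**Step 3: summation.** Let $m\in\{3,7/2\}$. By Jensen's inequality,

$$F(z)\bar q(z)^m\le E_j\{(\varphi q_+^m)(\tau e^{z/a}/a)\}.$$

Let $w$ be the distance from $\log v$ to $[\log v_1,\log v_2]$. If $w=0$, then $q_+(v)=0$. If $w>0$, then

$$q_+(v)\le Cwe^{2w},\qquad v^{b-a}\le Ce^w,\qquad J(v)\ge2\kappa+0.7w.$$

The last inequality uses the convexity of $J(e^x)$ and $\min(1-v_1,v_2-1)>0.7$. For $a\ge80$, (14) now gives

$$(\varphi q_+^m)(v)\le Ca^{-1/2}e^{-\kappa r}w^me^{-0.6aw}\le Ca^{-m-1/2}e^{-\kappa r}e^{-aw/2}1\{w>0\}.$$

When $v=\tau e^{z/a}/a$, the number $aw$ is the distance from $z$ to an interval determined by $\tau$. The suprema of $e^{-aw/2}1\{w>0\}$ over $[i,i+3]$ therefore have a sum bounded uniformly in $\tau$. Summing (17) over $i$, we obtain

$$E_jD^2\le C(a^{-4}+a^{-9/2})e^{-\kappa r}.$$

Equation (11) and Lemma 1 complete the proof. ∎

### A.6 Proof of Theorem 2

**Part (a).** Multiplying $W$ by a constant does not change its efficiency. For $W(t)=(a-1)/t$, equation (11) gives

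$$\Delta_j(W)\le1-\frac{(a-1)(2b-a+1)}{b(b+1)}=\frac1a,\qquad j=1,2.$$

At the normal we have $\mu=v$, and the upper bound in Lemma 1 is $(E_1v)^2/E_1v^2=1-1/a$. This proves the first assertion.

Now fix any $W$ and put $h(t)=tW(t)$. Let $G$ be gamma with shape $b=a-1$, and define

$$m_0(\lambda)=Eh(G/\lambda),\qquad m_1(\lambda)=E\{Gh(G/\lambda)\},\qquad m_2(\lambda)^2=E\{h(G/\lambda)^2\}.$$

Every $\lambda>0$ is an atom of some normalized mixing law, so we may assume that these quantities are finite. They are then positive and smooth, and

$$m_0\le m_2,\qquad m_1^2\le b(b+1)m_2^2,\qquad m_1^2\le m_0m_2(EG^4)^{1/2},\qquad\lambda m_0'=bm_0-m_1.\tag{19}$$

Fix $\pi\in(0,1)$. Let $\tau$ take the values $\lambda$ and $\lambda'$, with probabilities $\pi$ and $1-\pi$ under $E_1$. As $\lambda\to\infty$, the unweighted probability of $\lambda$ tends to zero. We can therefore meet the normalization with $\lambda'$ tending to a positive limit.

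Predict $\tau T$ by $\lambda T$ when $\lambda T\le R$, and by $\lambda'T$ otherwise. Under $E_1$, the mean squared error is at most

$$E(G^2;G>R)+R^2P(G\le R\lambda'/\lambda).$$

Letting $\lambda$ and then $R$ tend to infinity shows that $a^2E_1\mu^2\to b(b+1)$. The upper bound in Lemma 1 is thus

$$\frac{\{(1-\pi)m_1(\lambda')+\pi m_1(\lambda)\}^2}{\{(1-\pi)m_2(\lambda')^2+\pi m_2(\lambda)^2\}\{b(b+1)+o(1)\}}.\tag{20}$$

Suppose that $\liminf_{\lambda\to\infty}m_1/m_2\le b$. By the Cauchy–Schwarz inequality, the lower limit of (20) is at most $1-\pi+\pi b/(b+1)$.

Otherwise $m_1\ge(b+\delta)m_2$ for some $\delta>0$ and all large $\lambda$. Then $\lambda m_0'\le-\delta m_0$, so $m_0\to0$. The inequalities in (19) give $m_2\to0$ and $m_1\to0$. The limit of (20) is then at most $1-\pi$.

In both cases, letting $\pi\to1$ gives $\inf_g\operatorname{eff}(W,g)\le b/(b+1)=1-2/r$.

**Part (b).** Let $\tau=\lambda>1$ with probability $\pi\le1/2$, and $\tau=1$ otherwise. Now let $G$ be gamma with shape $a$. Then

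$$
\begin{aligned}
\langle W,W_g\rangle_1&=(1-\pi)E\{GW(G)\}+\pi E\{GW(G/\lambda)\},\\
\|W\|_1^2&=(1-\pi)E\{GW(G)^2\}+(\pi/\lambda)E\{GW(G/\lambda)^2\}.
\end{aligned}
$$

The Cauchy–Schwarz inequality with the test function $e^{-\lambda t}$ gives

$$\|W_g\|_1^2\ge c(r)\min(\pi^2\lambda^{a+1},\pi\lambda)\tag{21}$$

for some $c(r)>0$. Scale any competing $W$ so that $E\{GW(G)^2\}=1$. Then $\|W\|_1^2\ge1/2$ and $E\{GW(G)\}\le\sqrt a$.

If the loss is convex, then $W(t/\lambda)\le\sqrt\lambda\,W(t)$. With $\pi=\lambda^{-1/2}$ we get $\langle W,W_g\rangle_1\le2\sqrt a$, while (21) tends to infinity with $\lambda$. Lemma 1 proves the assertion for convex losses. It also covers safe weights when $r=1$.

Finally, let $r=2$, let $W$ be safe, and take $\pi=B/\lambda$ with $B\ge1$ fixed. Put

$$\Lambda(t)=\int_t^\infty x^{-1}e^{-x}\,dx\ge\frac{e^{-t}}{1+t}.$$

The function $h(t)=tW(t)$ is nondecreasing, so the scaling of $W$ gives $h(t)^2\Lambda(t)\le1$. By dominated convergence,

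$$\pi E\{GW(G/\lambda)\}\le B\,E\{\Lambda(G/\lambda)^{-1/2}\}\to0,$$

uniformly in $W$. Lemma 1 and (21) give $\limsup_{\lambda\to\infty}\sup_W\operatorname{eff}(W,g)\le2/\{c(2)B\}$. Letting $B\to\infty$ completes the proof. ∎
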